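# A SHARP WORST-CASE THRESHOLD FOR DECODING CONVERSATIONS WITH SELF-TRIGGER FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-trigger features reward a word for recurring within a conversation, and so make the transcription of every utterance depend on the others. We study minimum expected word error decoding of a whole conversation under the resulting log-linear model, given an n-best list for each utterance. We define an explicit quantity, the *trigger contrast*, from the weights of the words on which competing hypotheses disagree. If the contrast is at most a constant below 1, a randomized polynomial-time algorithm decodes to within any desired number of expected errors of the optimum. A wrong word in the history then affects only a bounded expected number of utterances. These guarantees hold for all acoustic scores, list sizes and word frequencies. Conversely, for every fixed collection of positive weights with contrast above 1, one history word can cause unboundedly many errors. Unless NP = RP, no polynomial-time decoder then comes within a certain constant of the optimal expected word error rate (WER) on all inputs. Contrast exactly 1 is left open.

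***Index Terms*—** Speech recognition, Trigger features, Minimum-risk decoding, Computational phase transitions

## 1. INTRODUCTION

Singh-Miller and Collins [1] transcribe the $i$th utterance of a conversation with the rule

$$\mathbf w_i^*=\arg\max_{\mathbf w}\ \langle\bar\alpha,\Phi(\mathbf a_i,\mathbf w,\mathbf h_i)\rangle .$$

Here $\mathbf a_i$ is the acoustic input and $\mathbf h_i$ is a transcription of the earlier utterances. The vector $\Phi$ includes *self-triggers*, which fire when a unigram or bigram recurs. The true history is unknown at test time, so [1] substitutes a guess. It reports that two different ways of guessing perform almost identically.

This raises two questions. When is it safe to guess the history, given that a wrong word can trigger further wrong words? And can the guess be avoided, by averaging over all transcriptions of the conversation and minimizing expected word error? We read the score as a log-probability, as in the conditional random fields of [2], and use the decoding criterion of [3, 4]. In the worst case over scores, one threshold answers both questions.

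Each trigger weight $\beta$ is mapped to a number $\psi(\beta)\in[0,1)$ by

$$\psi(\beta)=\frac{|\kappa|}{1+|\kappa|},\qquad\text{where }\kappa>-1\text{ solves }\ \kappa e^{1+\kappa}=e^\beta-1. \tag{1}$$

The *contrast* is the largest sum of $\psi$ over the trigger words on which two hypotheses in the same list disagree.

Our first result bounds error propagation. If the contrast is at most $\Lambda<1$, a wrong history word of weight $\beta$ alters at most $\psi(\beta)/(1-\Lambda)$ utterances in expectation, however long the conversation is. Our second result is a randomized polynomial-time decoder for every fixed $\Lambda<1$. Both results allow weights of either sign. For example, they cover all confusion networks with unigram triggers in which a previous occurrence multiplies a word's odds by a factor between 1 and a constant below $1+e^2\approx8.39$.

Our third result is a matching converse. Take any fixed positive weights whose $\psi$ values sum to more than 1. Error propagation can then be unbounded, and decoding to within a small constant excess WER is intractable unless NP = RP. This holds even with two hypotheses per list.

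The closest earlier result concerns the bipartite hard-core model [5], which is a special case of our model. Section 6 gives the comparison. The theorems are proved in the appendix.

## 2. FEATURES

We use the following notation.

- A conversation consists of $n$ explicitly given, nonempty lists $H_1,\dots,H_n$ of word strings. A list may be the n-best list of an utterance or one slot of a confusion network.
- A transcript is a tuple $w=(w_1,\dots,w_n)$ with $w_i\in H_i$.
- $s_i(h)$ is the score of $h\in H_i$ from all non-trigger features. It may include the recognizer score, n-gram features within $h$, and topic features for a given topic label.
- An *item* is a unigram or bigram with a trigger feature. Its weight $\beta_v\in\mathbb R$ is the sum of its lexical and backoff trigger weights.
- $c_v(h)$ counts the occurrences of item $v$ in $h$, and $A(h)$ is the set of items in $h$. We put $c_v(w)=\sum_i c_v(w_i)$ and $A(w)=\bigcup_iA(w_i)$.

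### 2.1. Trigger Features

Every occurrence of an item after its first is a triggering event. The score of a transcript is therefore

$$\sum_i s_i(w_i)+\sum_v\beta_v\max\{c_v(w)-1,\,0\}.$$

This is the count described in the introduction of [1]. It equals the sum of that paper's binary per-utterance features whenever no single hypothesis repeats an item.

Put $L_i(h)=\exp\big(s_i(h)+\sum_v\beta_vc_v(h)\big)$. Exponentiating and normalizing the score gives the posterior

$$\mu(w)=\frac1Z\prod_{i=1}^nL_i(w_i)\prod_{v\in A(w)}e^{-\beta_v}. \tag{2}$$

From now on we call $L_i(h)$ the score of $h$. For algorithmic statements, the scores and the numbers $e^{\beta_v}$ are positive rationals written in binary.

Suppose the lists are preceded by a fixed history containing the set of items $S$. Then even the first occurrence of $v\in S$ triggers. The posterior becomes $\mu^S$, obtained from (2) by setting $\beta_v=0$ for $v\in S$ while keeping the $L_i$ unchanged.

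The *risk* of a transcript $\hat w$ is $\mathbb E_{w\sim\mu}\sum_i \mathit{edits}(\hat w_i,w_i)$, where $\mathit{edits}$ is word edit distance. Its *regret* is its risk minus the least risk of any transcript. We write $D$ for the largest edit distance within a list.

### 2.2. Trigger Contrast

The map $\kappa\mapsto\kappa e^{1+\kappa}$ is an increasing bijection of $(-1,\infty)$, so (1) is well defined. We have $\psi(0)=0$, and $\psi$ is increasing on $[0,\infty)$. Write $\psi_v=\psi(\beta_v)$. The contrast of a conversation is

$$\max_i\ \max_{h,h'\in H_i}\ \sum_{v\in A(h)\triangle A(h')}\psi_v .$$

It does not depend on the scores or on how many lists contain an item. Deleting hypotheses, deleting lists and setting weights to zero cannot increase it.

We compare distributions on transcripts by

$$W(\mu,\nu)=\max_f|\mathbb E_\mu f-\mathbb E_\nu f|.$$

The maximum is over *1-Lipschitz* functions, those that change by at most 1 when a single $w_i$ changes. By Kantorovich duality, $W$ is also the least expected number of lists on which coupled samples from $\mu$ and $\nu$ disagree.

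## 3. DECODING: BLOCK GIBBS SAMPLING

**Theorem 1.** *Suppose the contrast is at most $\Lambda<1$. For any two histories with item sets $S$ and $S'$,*

$$W(\mu^S,\mu^{S'})\le\frac1{1-\Lambda}\sum_{v\in S\triangle S'}\psi_v. \tag{3}$$

*A minimum-risk transcript for $\mu^{S'}$ has regret under $\mu^S$ at most $2D$ times this bound.*

Figure 1 gives the decoder. Theorem 1 limits the dependence between lists, which makes the Markov chain in the figure converge quickly.

> **Input:** Lists, scores and weights; a block size $k\le n$; integers $T$ and $M$.
>
> **Algorithm:** For $m=1,\dots,M$:
> - Start from any transcript.
> - Repeat $T$ times: choose a uniformly random set of $k$ lists, and resample their hypotheses jointly from (2), conditional on the other lists.
> - Call the result $w^{(m)}$.
>
> **Output:** For each $i$, an $h\in H_i$ minimizing $\sum_m \mathit{edits}(h,w_i^{(m)})$.

**Fig. 1.** The conversation-level decoder. If $n<k$, the posterior is enumerated directly.

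**Theorem 2.** *Fix an integer $k\ge1$, and suppose the contrast is at most $1-1/k$. For $n\ge k$, the chain in Figure 1 has spectral gap at least $1/\binom nk$. For every $\varepsilon>0$, in time polynomial in the input size and $1/\varepsilon$, one can*

*(a) output a transcript with expected regret at most $\varepsilon$; and*

*(b) estimate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$.*

The regret in (a) is a total over the whole conversation. The degree of the polynomial depends on $k$.

## 4. HARDNESS

Fix positive weights $\beta_1,\dots,\beta_\ell$ with each $e^{\beta_j}$ rational. Consider a vocabulary with $\ell$ classes of unigram items, where every item in class $j$ has weight $\beta_j$, as with the backoff bins of [1]. There is also a filler word with no trigger feature.

Let $\mathcal C$ be the set of conversations over such vocabularies in which every list has two hypotheses of $\ell$ words each, whose item sets differ in at most one item of each class. Every member of $\mathcal C$ has contrast at most $\sum_j\psi(\beta_j)$.

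**Theorem 3.** *Suppose $\sum_j\psi(\beta_j)>1$. There is an $\varepsilon>0$, depending only on the weights, for which the following hold.*

*(a) Estimating $\log Z$ within $\varepsilon n$ is NP-hard on $\mathcal C$.*

*(b) Unless NP = RP, no randomized polynomial-time decoder has expected regret at most $\varepsilon n$ on every conversation in $\mathcal C$.*

*(c) There are arbitrarily long conversations in $\mathcal C$ with an item $v$ such that every minimum-risk transcript for $\mu^{\{v\}}$ has regret at least $\varepsilon n^{1/\ell}/\log n$ under $\mu$.*

These transcripts have $\ell n$ words, so (b) rules out excess expected WER $\varepsilon/\ell$. Part (c) needs no complexity assumption.

Solving $\ell\,\psi(\beta)=1$ gives the following special case.

**Corollary.** *Fix $\ell\ge2$ and $\beta>0$. Consider conversations whose weights lie in $[0,\beta]$ and whose competing hypotheses differ in at most $\ell$ items. Let*

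$$B_\ell=1+\frac{e^{\ell/(\ell-1)}}{\ell-1}.$$

*If $e^\beta<B_\ell$, Theorems 1 and 2 apply. If $e^\beta>B_\ell$, the conclusions of Theorem 3 hold.*

| $\ell$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Critical boost $B_\ell$ | 8.39 | 3.24 | 2.26 | 1.87 | 1.34 |

**Table 1.** The critical factor by which a previous occurrence multiplies an item's odds.

## 5. DISCUSSION

Below the threshold, minimizing word error is easier than maximizing the score. Give each edge $uv$ of a graph a list with the equally scored hypotheses $u$ and $v$, and give all words the same weight $\beta>0$. A highest-scoring transcript uses a minimum vertex cover. Finding one is NP-hard however small $\beta$ is.

The threshold is sharp for the classes in Theorem 3, but narrower classes may tolerate larger weights. Consider confusion networks with one word per hypothesis and a common positive weight. Theorem 2 applies when $e^\beta<1+e^2$. In the other direction, apply the construction above to a 4-regular graph. By (6) below, $Z$ is then a known multiple of the hard-core partition function with fugacity $(e^\beta-1)/16$. Above fugacity $27/16$, that function has no fully polynomial randomized approximation scheme unless NP = RP [6]. So for this subclass, the threshold for approximating $Z$ lies between boosts $1+e^2$ and $28$. We do not determine it.

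Two limits on interpretation should be noted. Our hard conversations are constructed adversarially, so ordinary speech may be easy at much higher contrast. Also, the decisions of a perceptron do not change when its weights are rescaled. The weights reported in [1] would have to be calibrated as log-odds before being compared with Table 1.

## 6. PREVIOUS WORK

Cache and trigger language models go back to [7, 8]. Goodman [9] observed that a cache can lock in recognition errors. The discriminative triggers studied here come from [1], and expected word error decoding of single utterances comes from [3, 4]. Penalties of the form in (2) are known in computer vision as label costs [10].

Rebeschini and Karbasi [11] give rapid mixing conditions for distributions defined by set functions. Their conditions add up worst-case pairwise interactions. In our setting that sum grows with the number of lists containing a word.

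The closest work is by Chen, Liu and Yin [5]. Suppose every list has two hypotheses, one of which contains no items. Suppose also that all lists have the same score ratio and all items have the same positive weight. Then (2) is a one-sided marginal of the bipartite hard-core model. Theorem 12 of [5] identifies $B_\ell-1$ as the limit of tree uniqueness over all score ratios, and Theorem 16 there proves spectral independence below it. The equal-weight constant is therefore theirs, and in the cases it covers their sampler is faster than ours.

Our Theorems 1 and 2 handle arbitrary lists, arbitrary scores and unequal weights of either sign. In this generality the model is no longer a monotone two-spin system. The hardness results available for the bipartite model are reductions from #BIS [12], a problem not known to be NP-hard. Theorem 3 gives NP-hardness, covers every tuple of positive weights above the threshold, and applies to decoding itself.

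Several of our techniques are borrowed. Removing an item from one list at a time follows Weitz's telescoping argument [13]. Bound (3) is a form of coupling independence [14]. The passage from bounded influence to a spectral gap is the local-to-global method [15, 16]. Joining two-phase gadgets along a graph is Sly's scheme [17], and Goldberg and Jerrum [18] used a mean-field gadget tuned to phase coexistence. Our reduction from decoding adapts thermodynamic integration [19].

## 7. CONCLUSION

For log-linear self-trigger models, the contrast controls both the worst-case spread of history errors and the worst-case cost of decoding a conversation. Both are well behaved when it is at most a constant below 1. For every tuple of positive weights, both guarantees fail above 1, the second under the assumption NP ≠ RP. The boundary case and the exact threshold for single-word confusion networks remain open.

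## Appendix

Both directions rest on one inequality. Let $\lambda=e^\beta-1=\kappa e^{1+\kappa}$. For all $s\ge0$,

$$\frac{s\,|\lambda|e^{-s}}{1+\lambda e^{-s}}\le|\kappa|,\qquad\text{with equality at }s=1+\kappa. \tag{4}$$

For $\kappa\ne0$ this rearranges to $(s-\kappa)e^{1-(s-\kappa)}\le1$, which holds because $y\le e^{y-1}$ for all real $y$.

### A. Proof of Theorem 1

We prove (3) for all conversations of contrast at most $\Lambda$, by induction on $n$. The case $n=0$ is trivial.

We can pass from $S$ to $S'$ through $S\cup S'$, one item at a time. Setting weights to zero preserves the contrast bound. By the triangle inequality, it therefore suffices to show

$$W(\mu,\nu)\le\frac{\psi_v}{1-\Lambda},\qquad\text{where }\nu=\mu^{\{v\}}.$$

Let $\lambda$ and $\kappa$ correspond to $\beta_v$. Let $E$ be the event $v\notin A(w)$, and put $Q=\nu(E)$. Then $\mu$ is proportional to $\nu\cdot(1+\lambda\mathbf 1_E)$. If $Q=0$, then $\mu=\nu$. Otherwise

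$$\mu-\nu=\frac{\lambda Q}{1+\lambda Q}\,\big(\nu(\cdot\mid E)-\nu\big). \tag{5}$$

Let $\nu_j$ be $\nu$ conditioned on $v$ being absent from $w_1,\dots,w_j$. Thus $\nu_0=\nu$ and $\nu_n=\nu(\cdot\mid E)$. Put

$$z_j=\nu_{j-1}\big(v\in A(w_j)\big),\qquad s=\sum_jz_j .$$

Then $Q=\prod_j(1-z_j)\le e^{-s}$. If $z_j=0$, then $\nu_{j-1}=\nu_j$. Otherwise

$$\nu_{j-1}-\nu_j=z_j\Big(\nu_{j-1}\big(\cdot\mid v\in A(w_j)\big)-\nu_{j-1}\big(\cdot\mid v\notin A(w_j)\big)\Big).$$

The law $\nu_{j-1}$ is itself the posterior of a conversation. That conversation has $\beta_v=0$, and the hypotheses containing $v$ are deleted from its first $j-1$ lists. Let $\pi$ be its posterior after list $j$ is removed. Under $\nu_{j-1}$, given $w_j=h$, the other lists have law $\pi^{A(h)}$.

Take $h,h'\in H_j$ with $v\in A(h)\setminus A(h')$. The item $v$ has weight zero in $\pi$. The other items of $A(h)\triangle A(h')$ have $\psi$ values summing to at most $\Lambda-\psi_v$. The induction hypothesis, with one more unit for list $j$ itself, gives

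$$W\big(\nu_{j-1}(\cdot\mid w_j=h),\ \nu_{j-1}(\cdot\mid w_j=h')\big)\le1+\frac{\Lambda-\psi_v}{1-\Lambda}=\frac{1-\psi_v}{1-\Lambda}.$$

Averaging over $h$ and $h'$ gives $W(\nu_{j-1},\nu_j)\le z_j(1-\psi_v)/(1-\Lambda)$.

The quantity $|\lambda|Q/(1+\lambda Q)$ is nondecreasing in $Q$. Summing over $j$ and using (5) and (4),

$$W(\mu,\nu)\le\frac{s\,|\lambda|e^{-s}}{1+\lambda e^{-s}}\cdot\frac{1-\psi_v}{1-\Lambda}\le\frac{|\kappa|(1-\psi_v)}{1-\Lambda}=\frac{\psi_v}{1-\Lambda}.$$

This proves (3).

For fixed $\hat w$, the total edit distance changes by at most $D$ when one $w_i$ changes. So each transcript's risks under $\mu^S$ and $\mu^{S'}$ differ by at most $D\,W(\mu^S,\mu^{S'})$. Applying this to the two minimizers gives the regret bound. ∎

### B. Proof of Theorem 2

Put $\Lambda=1-1/k$. Conditioning on $w_i=h$ removes list $i$ and adds $A(h)$ to the history. By Theorem 1, for all $h,h'\in H_i$,

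$$W\big(\mu(\cdot\mid w_i=h),\ \mu(\cdot\mid w_i=h')\big)\le1+\frac\Lambda{1-\Lambda}=k.$$

**An eigenvalue bound.** Let $P_if=\mathbb E[f\mid w_i]$, an orthogonal projection in $L^2(\mu)$. Suppose $g\neq0$ has mean zero and $\sum_iP_ig=\eta g$ with $\eta>0$. Then $g=\sum_ig_i$, where $g_i=P_ig/\eta$ depends only on $w_i$.

Scale $g$ so that the largest oscillation (maximum minus minimum) among the $g_i$ is 1, and let $i$ attain it. Then $g$ is 1-Lipschitz, so $P_ig$ has oscillation at most $k$. That oscillation equals $\eta$, so $\eta\le k$. Consequently, for every $f$,

$$\sum_i\operatorname{Var}(P_if)\le k\operatorname{Var}f .$$

**The gap.** The Dirichlet form of the chain is $\mathcal E(f)=\mathbb E_J\,\mathbb E\operatorname{Var}(f\mid w_{J^c})$, where $J$ is a uniformly random set of $k$ lists. We show by induction on $n$ that $\operatorname{Var}f\le\binom nk\mathcal E(f)$. For $n=k$ this is an equality. For $n>k$,

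$$\Big(1-\frac kn\Big)\operatorname{Var}f\le\frac1n\sum_i\mathbb E\operatorname{Var}(f\mid w_i)\le\binom{n-1}k\mathcal E(f).$$

The first inequality is the law of total variance combined with the eigenvalue bound. The second applies the induction hypothesis to each conditioned conversation. It uses the fact that choosing $i$ uniformly, and then $k$ of the other lists uniformly, gives a uniform $J$. Since $\binom{n-1}k/(1-k/n)=\binom nk$, the claim follows.

The transition operator is an average of orthogonal projections, so it has no negative eigenvalues. Hence $T\ge\binom nk\log\big(1/(\delta\min_w\mu(w))\big)$ steps give total variation error at most $\delta$. The logarithm is polynomial in the input size and $\log(1/\delta)$. Each step enumerates at most $\max_i|H_i|^k$ choices.

**Part (a).** For each $h\in H_i$, the sample mean of $\mathit{edits}(h,w_i)$ has expected absolute error at most $D(\delta+M^{-1/2})$. The expected regret is therefore at most $2D(\delta+M^{-1/2})\sum_i|H_i|$. Polynomially large $M$ and $1/\delta$ make this at most $\varepsilon$.

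**Part (b).** We use self-reducibility [20]. Fix the hypotheses one list at a time. At each step, use samples to choose a hypothesis of conditional probability at least $1/(2|H_i|)$, and to estimate that probability with relative error $O(\varepsilon/n)$. Conditioning preserves the contrast bound, so polynomial time suffices for all steps to succeed with probability $3/4$. The product of the estimates approximates $\mu(w)$ for the resulting transcript, and (2) then gives $Z$. ∎

### C. A Conversation with Two Phases

From now on, assume the hypotheses of Theorem 3. Since $\psi<1$, we have $\ell\ge2$. Put $\lambda_j=e^{\beta_j}-1=\kappa_je^{1+\kappa_j}$. All hypotheses below are padded with fillers to length $\ell$.

Let the $X_v\in\{0,1\}$ be independent, with $\Pr(X_v=1)=e^{-\beta_v}$. Expanding the product shows that

$$Z=\mathbb E\prod_i\ \sum_{h\in H_i}L_i(h)\prod_{v\in A(h)}X_v. \tag{6}$$

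The terms of this expansion define a joint posterior on $(X,w)$ whose $w$-marginal is $\mu$. Conditioning it on $X_v=1$ gives $\mu^{\{v\}}$.

The *gadget* has $N$ items in each class. It has one list for each of the $N^\ell$ ways of choosing an item from every class. That list offers the chosen items with score $z$, or only fillers with score 1.

Let $u_j$ be the fraction of items in class $j$ with $X_v=1$, and write $\log(1+z)=c/N^{\ell-1}$. The posterior of $X$ is proportional to

$$\prod_j\lambda_j^{N(1-u_j)}\cdot\exp\Big(cN\prod_ju_j\Big). \tag{7}$$

**Lemma.** *There are $c^*>0$ and points $u^-,u^+\in(0,1)^\ell$, with $u_j^-<u_j^+$ for all $j$, that have the following property. For every $p\in(0,1)$, rational scores $z=z_N$ can be chosen so that, as $N\to\infty$, we have $c\to c^*$ and the law of $u$ converges to $p\,\delta_{u^+}+(1-p)\,\delta_{u^-}$. This remains true if (7) is multiplied by a function of $X$ that does not depend on $z$ and lies between $1$ and $e^{o(N)}$. Moreover,*

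$$\frac{u_1^\pm}{1-u_1^\pm}=\lambda_1^{-1}\exp\Big(c^*\prod_{j\ge2}u_j^\pm\Big). \tag{8}$$

**Proof.** Let $\mathsf H$ be binary entropy, and put

$$\Psi_c(u)=\sum_j\big[\mathsf H(u_j)+(1-u_j)\log\lambda_j\big]+c\prod_ju_j .$$

By Stirling's formula, each of the $(N+1)^\ell$ values of $u$ has weight $\exp(N\Psi_c(u)+o(N))$, uniformly in $u$. So whenever $c=c_N$ converges, $u$ concentrates near the maximizers of the limiting function. The maximizers are interior, because $\mathsf H$ has infinite slope at 0 and 1.

*Reduction to one variable.* For $y>0$ we have $y=\max_{t>0}(t\log y+t-t\log t)$. Apply this with $y=c\prod_ju_j$, and define

$$F(t)=t-t\log t+\sum_j\max_{0<u<1}\big[\mathsf H(u)+(1-u)\log\lambda_j+t\log u\big].$$

Each bracket is strictly concave in $u$ and has a unique maximizer $u_j(t)$. Exchanging the two maximizations shows that the maximizers of $\Psi_c$ are exactly the points $u(t)$ for which $t$ maximizes $F(t)+t\log c$.

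With $s=t/u_j$, the equation defining $u_j(t)$ becomes

$$u_j=\frac1{1+\lambda_je^{-s}},\qquad t=\frac s{1+\lambda_je^{-s}} .$$

Both expressions increase strictly with $s$. Differentiating gives

$$\frac{d\log u_j}{d\log t}=\frac{y_j}{1+y_j},\qquad\text{where }y_j=\frac{s\lambda_je^{-s}}{1+\lambda_je^{-s}}.$$

Therefore

$$F'(t)=-\log t+\sum_j\log u_j(t),\qquad tF''(t)=-1+\sum_j\frac{y_j}{1+y_j}.$$

As a function of $s$, $y_j$ is strictly log-concave and tends to 0 at both ends. By (4), its maximum is $\kappa_j$, attained at $s=1+\kappa_j$. At that point $\lambda_je^{-s}=\kappa_j$, so $t=1$. Thus all classes peak at the same value of $t$, whatever their weights.

It follows that $tF''(t)$ rises strictly from $-1$ to $\sum_j\psi(\beta_j)-1>0$ on $(0,1]$, and then falls strictly back to $-1$. So there are $t_1<1<t_2$ such that $F'$ decreases from $+\infty$ on $(0,t_1]$, increases on $[t_1,t_2]$, and decreases to $-\infty$ afterwards. Hence $F(t)+t\log c$ has at most one local maximum below $t_1$, at most one above $t_2$, and none in $[t_1,t_2]$.

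*Coexistence.* Compare the maxima of $F(t)+t\log c$ over $t\le1$ and over $t\ge1$. Both are continuous in $c$. The first is larger for small $c$, and the second is larger for large $c$. They agree at some $c^*$, and there the function has exactly two maximizers $t_-<1<t_+$. Put $u^\pm=u(t_\pm)$. Equation (8) is the condition $\partial\Psi_{c^*}/\partial u_1=0$.

Replacing $c^*$ by $c$ adds $t\log(c/c^*)$ to the objective. So all maximizers satisfy $t\ge t_+$ when $c>c^*$, and $t\le t_-$ when $c<c^*$. The probability of the event $u_1>u_1(1)$ therefore tends to 1 for fixed $c>c^*$, and to 0 for fixed $c<c^*$.

For each $N$ this probability is continuous in $c$. By the intermediate value theorem, it equals $p$ along some sequence $c_N\to c^*$. Sufficiently small perturbations make each $z_N$ rational and preserve the limits. ∎

Below we write $a_\pm=u_1^\pm$ and $b_\pm=u_2^\pm$.

### D. Proof of Theorem 3(a)

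We use the following fact [21]. There is a $\theta>0$ such that, given a 3-regular graph $G$ on $m$ vertices, it is NP-hard to estimate the size $I(G)$ of its largest independent set within $\theta m$.

**Constants.** For $\sigma,\tau\in\{+,-\}$, let $J_{\sigma\tau}=(a_\sigma+b_\tau)(a_\tau+b_\sigma)$. We have

$$(a_++b_+)(a_-+b_-)-(a_++b_-)(a_-+b_+)=-(a_+-a_-)(b_+-b_-)<0,$$

so $\Gamma=J_{++}J_{--}/J_{+-}^2<1$.

Choose $R$ with $\log R>3/\theta$. Then choose an integer $r$ with $\Gamma^r\le1/R$. Finally choose $p_+,p_->0$ with sum 1 such that

$$\frac{p_-}{p_+}\Big(\frac{J_{+-}}{J_{++}}\Big)^{3r}=R .$$

Apply the lemma with $p=p_+$. Within a class the $X_v$ are exchangeable. So for $i$ distinct items of class 1 and $j$ distinct items of class 2, the posterior mean of the product of their variables converges to

$$p_+a_+^ib_+^j+p_-a_-^ib_-^j. \tag{9}$$

Fix $N\ge3r$ so large that the mean is within a factor 2 of (9) for all $i,j\le3r$. The gadget is now a fixed finite object that does not depend on $G$. Let $Z_0$ be its normalizing constant.

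**Construction.** Give each vertex of $G$ its own copy of the gadget. For each ordered pair $(x,y)$ of adjacent vertices, add $r$ *link* lists. A link offers a class-1 item of $x$ or a class-2 item of $y$, both with score 1. No item is used in two links. The resulting conversation lies in $\mathcal C$ and has $n=(N^\ell+3r)m$ lists.

By (6), $Z/Z_0^m$ is the mean of $\prod_{\text{links}}(X_v+X_{v'})$ under independent gadget posteriors. Expand this product. Each monomial has a positive coefficient and factors over the gadgets. Replacing each gadget's factor by (9) therefore changes the total by a factor between $2^{-m}$ and $2^m$. After the replacement, the total is

$$\sum_{\sigma\in\{+,-\}^m}\ \prod_xp_{\sigma_x}\prod_{xy\in E(G)}J_{\sigma_x\sigma_y}^r=\big(p_+J_{++}^{3r/2}\big)^m\sum_{U\subseteq V(G)}R^{|U|}\,\Gamma^{r\,e(U)} .$$

Here $U$ is the set of vertices with sign $-$, and $e(U)$ is the number of edges inside $U$. The equality uses the fact that $3|U|-2e(U)$ edges leave $U$.

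Deleting one endpoint of each edge inside $U$ shows that $|U|-e(U)\le I(G)$. So the last sum lies between $R^{I(G)}$ and $2^mR^{I(G)}$. With the constant $C=\log(Z_0\,p_+J_{++}^{3r/2})$, we obtain

$$\big|\log Z-Cm-I(G)\log R\big|\le2m\log2 .$$

Fix a rational number within $1/2$ of $C$. An estimate of $\log Z$ within $m$ then determines $I(G)$ within $3m/\log R<\theta m$. This proves (a), with constant $\varepsilon_0=1/(N^\ell+3r)$. ∎

### E. Proof of Theorem 3(b)

Suppose a polynomial-time decoder has expected regret at most $\varepsilon n$ on $\mathcal C$. For small enough $\varepsilon$, we use it to estimate $\log Z$ within $\varepsilon_0n$. The decoder reveals only which hypothesis it prefers, so we randomize a small fraction of the scores to turn its preferences into numerical estimates.

**Derivatives.** Rescale the scores of list $i$ to $(1-p_i,p_i)$. This changes $\log Z$ by a known amount. For $q\in[0,1]^n$, let $Z(q)$ be the normalizing constant with scores $(1-q_i,q_i)$. It is affine in each $q_i$, and $Z(0)$ is the known weight of a single transcript.

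Fix an integer $K\ge\max\{2,\exp\sum_j\beta_j\}$. The ratio

$$\rho_i=\frac{Z(q)|_{q_i=1}}{Z(q)|_{q_i=0}}$$

lies in $[1/K,K]$ and does not depend on $q_i$. We have

$$\frac{\partial\log Z}{\partial q_i}=g(q_i,\rho_i),\qquad\text{where }g(q,\rho)=\frac{\rho-1}{1+q(\rho-1)} .$$

On $[0,1]\times[1/K,K]$, we have $|g|\le K$ and $0\le\partial_\rho g\le K^2$.

**Random probes.** Put each list in a set $P$ independently with probability $\eta$. Independently draw each $\xi_i$ uniformly from $[1/K,K]$, and draw $t$ uniformly from $[0,1]$. Define

$$q_i(t)=\begin{cases}1/(1+\xi_i)&i\in P,\\ t\,p_i&i\notin P,\end{cases}$$

and evaluate each $\rho_i$ at $q(t)$. The pair $(t,\rho_i)$ is independent of $\xi_i$ and of whether $i\in P$. Let $G_0=\sum_i p_i\,\mathbb E\,g(tp_i,\rho_i)$. Integrating the derivative along the path $q(t)$ gives

$$\mathbb E\big[\log Z(q(1))-\log Z(q(0))\big]=(1-\eta)G_0 .$$

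Changing one coordinate of $q$ changes $\log Z$ by at most $K$. Also $|G_0|\le Kn$. Hence

$$\big|\log Z(p)-\log Z(0)-G_0\big|\le3K\eta n. \tag{10}$$

For bits $d_i$, define

$$Y=\sum_ip_i\Big[g(tp_i,1/K)+\frac{K-1/K}{\eta}\,\mathbf 1_{i\in P}\ \partial_\rho g(tp_i,\xi_i)\,d_i\Big].$$

If $d_i=\mathbf 1[\xi_i<\rho_i]$, then integrating over $\xi_i$ shows that $\mathbb EY=G_0$.

**Using the decoder.** Run the decoder with the scores $q(t)$. For $i\in P$, the second hypothesis has posterior probability $\rho_i/(\rho_i+\xi_i)$. So the ideal bit $\mathbf 1[\xi_i<\rho_i]$ indicates the minimum-risk choice. The opposite choice contributes regret at least $|\rho_i-\xi_i|/(2K)$.

Take $d_i$ to be the indicator that the decoder chooses the second hypothesis. The density of $\xi_i$ is at most 1, so $\Pr(|\rho_i-\xi_i|<\sqrt\varepsilon)\le2\sqrt\varepsilon$. Regret is a sum of nonnegative contributions from the lists. The expected number of probes with a wrong bit is therefore at most

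$$2\sqrt\varepsilon\,n+\frac{2K}{\sqrt\varepsilon}\,\varepsilon n\le3K\sqrt\varepsilon\,n .$$

Each wrong bit changes $Y$ by at most $K^3/\eta$. Together with (10), this shows that $\log Z(0)+Y$ estimates $\log Z(p)$ with bias at most

$$\big(3K\eta+3K^4\sqrt\varepsilon/\eta\big)\,n .$$

Choose $\eta$, and then $\varepsilon$, so that this is below $\varepsilon_0n/2$. Since $|Y|\le2K^3n/\eta$, the average of a constant number of independent repetitions is within $\varepsilon_0n$ with probability at least $3/4$, by Chebyshev's inequality.

Finite precision suffices. Give the decoder rational values in $(0,1)$ within $n^{-3}$ of the $q_i(t)$. This changes the posterior by $O(Kn^{-2})$ in total variation, and changes every regret by $o(1)$. For fixed bits, $Y$ is Lipschitz in $t$ and the $\xi_i$, so $O(\log n)$ bits of each are enough.

By part (a), NP ⊆ BPP, which implies NP = RP. ∎

### F. Proof of Theorem 3(c)

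Choose a rational $y$ with $ya_-<1<ya_+$, and put $\phi_\pm=ya_\pm/(1+ya_\pm)$. Then $\phi_-<1/2<\phi_+$. Let $p_0\in(0,1)$ solve $p_0\phi_++(1-p_0)\phi_-=1/2$. Choose $p$ slightly below $p_0$, so that

$$p<p_0<p':=\frac{pa_+}{pa_++(1-p)a_-}.$$

Take one gadget, and select $\lfloor N/\log N\rfloor$ of its class-1 items. For each selected item, add a *test* list that offers the item with score $y$ or only fillers with score 1. The test lists multiply (7) by a factor between 1 and $e^{o(N)}$, so the lemma applies with this $p$.

Condition on all the $X$ variables except that of one class-1 item. Suppose $u\to u^\pm$. By (7) and (8):

- If the item is not selected, its variable equals 1 with probability tending to $a_\pm$.
- If it is selected, its test list chooses it with probability tending to $\phi_\pm$.

Under $\mu$, each test list therefore chooses its item with probability tending to $p\phi_++(1-p)\phi_-$, which is below $1/2$.

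Let $v$ be an unselected class-1 item. Conditioning on $X_v=1$ changes the limiting probability of $u^+$ from $p$ to $p'$. So under $\mu^{\{v\}}$, each test list chooses its item with probability tending to $p'\phi_++(1-p')\phi_-$, which is above $1/2$.

For large $N$, every minimum-risk transcript for $\mu^{\{v\}}$ thus chooses the item in every test list. Each such choice has regret bounded below by a positive constant under $\mu$. The total regret is $\Omega(N/\log N)$, and $n\le2N^\ell$. This proves (c). Taking the smallest of the constants from the three parts completes the proof of Theorem 3. ∎
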